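# Instance-Optimal Estimation of Spiked Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eigenvalue shrinkage, thresholding and sparse principal components each suit a different kind of eigenvector, but none of them depends on how the variables are numbered. We compare with the best estimator that has this symmetry, chosen by an oracle who knows the covariance matrix. For Gaussian data with unit white noise and a fixed number $r$ of bounded spikes, we construct one estimator that matches the oracle's squared Frobenius risk up to a vanishing term, for all eigenvectors and in every dimension. With one spike it needs no additional observations. With $r\ge2$ spikes, about $n^{r/(r+2)}$ additional observations are sufficient and, uniformly over the dimension, necessary, up to a logarithmic factor. When the dimension is at most proportional to $n$, a second estimator uses an arbitrarily small fraction of additional data to match, in spectral norm, the best such estimator of spiked form. Neither procedure is computationally efficient.

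JEL Classification: C13, C38

Keywords: Permutation equivariance, Compound decisions, Spiked covariance, Sparse recovery, Principal components

## 1 Introduction

Large covariance matrices have to be regularized, and each regularizer reflects a belief about the eigenvectors. Eigenvalue shrinkage treats all directions alike. Sparse methods expect a few large coordinates. Empirical Bayes methods expect the coordinates to resemble a sample from a fixed distribution.

Kutateladze and Seregina [2021] argue that, when the spikes are bounded, one should leave the rotation-equivariant class and estimate the eigenvectors too. They do so under sparsity. Their argument raises a broader question. Among rotation-equivariant estimators there is an asymptotically best one. Is there still a best estimator once that restriction is dropped?

Some symmetry must be kept, since otherwise the constant estimator equal to the truth wins. We keep only equivariance under relabeling of the variables. For each covariance matrix, our benchmark is the smallest risk of any estimator with this property, including estimators designed for that matrix alone.

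For the Gaussian model with unit white noise and a fixed number $r$ of bounded spikes, we prove the following under squared Frobenius loss.

- One estimator, using $n$ observations, does as well as the benchmark with $n-k$ observations, up to a remainder of order $n^{r/(r+2)}/k$ times logarithms. The leading constant is one. No sparsity, eigengap, minimal spike size or bound on the dimension is assumed.
- For $r=1$, the benchmark is asymptotically attained at the same sample size.
- For $r\ge2$, this is impossible uniformly over the dimension, and the exponent $r/(r+2)$ is sharp. For $r\ge3$ there are families on which the oracle is consistent while no estimator has asymptotically smaller worst-case risk than the identity matrix.

Section 2 reviews related work. Section 3 presents the model, the estimator, and extensions to the spectral norm and to unequal noise variances. Section 4 gives the lower bounds and Section 5 concludes. Proofs are in the Appendix.

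**Notation.** We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle A,B\rangle=\mathrm{tr}(A'B)$. KL is the Kullback–Leibler divergence and $\Phi$ the standard normal distribution function. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $r$ and $L$ in Assumption 1.

## 2 Background & Related Literature

### 2.1 Sample Eigenvalues

A rotation-equivariant estimator retains the sample eigenvectors and modifies the eigenvalues. Ledoit and Péché [2011] derive the limiting optimal modification, and Donoho et al. [2018] find it for many losses in the spiked model. The best rotation-equivariant rule is the Bayes rule of someone who knows the covariance matrix up to a rotation. We replace rotations by permutations. The oracle then knows $pr$ loadings instead of $r$ eigenvalues.

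### 2.2 Sample Eigenvectors

With bounded spikes and $p$ proportional to $n$, sample eigenvectors are inconsistent (Paul [2007]). Sparsity restores consistency, and minimax rates are given by Birnbaum et al. [2013] and Cai et al. [2015]. These guarantees hold up to constants and concern the worst member of a chosen class. Exact Bayes limits are available when the loadings are drawn independently from a known law (Miolane [2017]).

Two papers are closest to ours. Zhong et al. [2022] learn the law of the loadings and attain the accuracy of oracle approximate message passing, for spikes above the spectral threshold and loadings with a limiting empirical distribution. Xin and Zhao [2023] treat covariance estimation as a compound decision problem and target the best entrywise rule. Both methods are practical, and both benchmarks are particular permutation-equivariant procedures. We know of no earlier result that competes with all such procedures in this model.

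### 2.3 Permutation Oracles

The benchmark originates with Robbins [1951] and Hannan and Robbins [1955]. For normal means it is attainable under mild conditions; see Greenshtein and Ritov [2009], Jiang and Zhang [2009] and Han and Niles-Weed [2024]. Orlitsky and Suresh [2015] and Valiant and Valiant [2016] give analogues for discrete distributions.

In those problems the oracle is approximated by a rule that treats coordinates separately. Here the coordinates share unobserved factors, and the oracle risk can fall abruptly as $n$ grows. This is the all-or-nothing phenomenon of Barbier et al. [2020] and Niles-Weed and Zadik [2020], and it drives our impossibility result.

## 3 Model

**Assumption 1** (Spiked covariance). *The rows of the $n\times p$ data matrix $X$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ belongs to*
$$\Theta=\{I_p+BB':\ B\in\mathbb R^{p\times r},\ \|B\|^2\le L\}.$$
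*The upper bounds $r\ge1$ and $L>0$ are fixed and known.*

**Remark.** Spikes may coincide, vanish, or lie below the spectral detection threshold. The eigenvectors are arbitrary.

The risk of an estimator $g$ is $R_n(g,\Sigma)=\mathbb E\|g(X)-\Sigma\|_F^2$. Call $g$ *equivariant* if $g(X\Pi')=\Pi g(X)\Pi'$ for every permutation matrix $\Pi$. The oracle risk is
$$R_n^*(\Sigma)=\inf_{g\text{ equivariant}}R_n(g,\Sigma).$$

**Example.** The infimum covers every eigenvalue shrinker, the thresholding estimator of Bickel and Levina [2008], POET (Fan et al. [2013]), and the estimator of Kutateladze and Seregina [2021] with an equivariant initialization. Each may be tuned using the true $\Sigma$.

The *orbit prior* of $\Sigma$ is the law of $\Pi\Sigma\Pi'$ for uniformly random $\Pi$. Let $\bar P^n_\Sigma$ be the resulting law of the data and $S_n^*$ the posterior mean. Equivariant estimators have constant risk on an orbit, and $S_n^*$ is equivariant. Hence $R_n^*(\Sigma)$ is the Bayes risk of the orbit prior. In particular, it is nonincreasing in $n$ and at most $rL^2$.

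### 3.1 Estimator

For $n\ge3$, set
$$\eta=\Big(\frac{\log^2n}{n}\Big)^{1/(r+2)},\qquad H_n=n\eta^2=n^{r/(r+2)}(\log n)^{4/(r+2)}.$$
Choose $\mathcal G\subset\mathbb R^r$ with $|\mathcal G|\le C\eta^{-r}\log n$ such that every $b$ with $1/n<|b|\le\sqrt L$ is within $\eta|b|$ of $\mathcal G$. Covering each dyadic shell separately gives such a set. Round a loading matrix $B$ to $B^\circ$ as follows.

1. Replace each row of norm greater than $1/n$ by a nearest point of $\mathcal G$.
2. If $\tau\ge1$ rows remain, with mean $\bar b$, replace each of them by $y/\sqrt\tau$, where $y$ is a nearest point of $n^{-1/2}\mathbb Z^r$ to $\sqrt\tau\,\bar b$.

Let $\mathcal M$ contain one representative of each orbit of the resulting matrices $\Sigma^\circ=I+B^\circ B^{\circ\prime}$. Our prior draws a uniform element of $\mathcal M$ and relabels it uniformly at random. Let $\widetilde S_m$ be its posterior mean given the first $m$ observations. For $1\le k\le n$, the estimator is
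$$\widehat S_k=\frac1k\sum_{m=n-k}^{n-1}\widetilde S_m.$$
Averaging Bayes predictions over sample sizes follows Yang and Barron [1999]. It succeeds here because, up to relabeling, the model has an effective entropy that is sublinear in $n$ and free of $p$.

**Theorem 1** (Oracle inequality). *Under Assumption 1, for all $n\ge3$, $p\ge1$ and $\Sigma\in\Theta$,*
$$\sum_{m=0}^{n-1}\big[R_m(\widetilde S_m,\Sigma)-R_m^*(\Sigma)\big]\le CH_n,\tag{1}$$
*and every summand is nonnegative. Consequently, for $1\le k\le n$,*
$$R_n(\widehat S_k,\Sigma)\le R^*_{n-k}(\Sigma)+\frac{CH_n}{k}.\tag{2}$$

*Proof.* See Appendix A.2. □

For $H_n\ll k\ll n$, both the fraction of additional data and the remainder vanish. Since the leading constant is one, the estimator also inherits minimax and Bayes guarantees without being told the class or the prior.

**Corollary 1.1.** *For every permutation-invariant $\Theta_0\subset\Theta$,*
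$$\sup_{\Sigma\in\Theta_0}R_n(\widehat S_k,\Sigma)\le\inf_g\sup_{\Sigma\in\Theta_0}R_{n-k}(g,\Sigma)+CH_n/k,$$
*where $g$ ranges over all estimators. The same holds with the suprema replaced by averages over any permutation-invariant prior on $\Theta$.*

This covers all sparsity classes and $\ell_q$ balls at once. For $r=1$ and $k=\lfloor n/\log n\rfloor$, the remainder is negligible against the sparse rate $s\log(ep/s)/n$ whenever $s\gg n^{1/3}(\log n)^{7/3}$.

**Corollary 1.2.** *Draw $m$ uniformly from $\{n-k,\dots,n-1\}$. Let $\widehat P$ project onto $j$ leading eigenvectors of $\widetilde S_m$, with ties broken uniformly at random. For every $\Sigma\in\Theta$ and every equivariant rank-$j$ projection $P$ computed from $n-k$ observations, the explained variances satisfy*
$$\mathbb E\,\mathrm{tr}(\widehat P\Sigma)\ge\mathbb E\,\mathrm{tr}(P\Sigma)-C\sqrt{jH_n/k}.$$

The oracle risk cannot change appreciably over $o(\sqrt n)$ observations (Lemma 5). For a single spike $H_n\ll\sqrt n$, so the additional data can be dispensed with.

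**Theorem 2** (Single spike). *Let Assumption 1 hold with $r=1$, and take $k=\lceil n^{5/12}(\log n)^{2/3}\rceil$. For all $n\ge3$, $p\ge1$ and $\Sigma\in\Theta$,*
$$R_n(\widehat S_k,\Sigma)\le R_n^*(\Sigma)+Cn^{-1/12}(\log n)^{2/3}.$$

*Proof.* By (2) and Lemma 5, the excess risk is at most $C(H_n/k+k/\sqrt n)$. □

The spectral norm needs a different construction. Let $\rho_m^*(\Sigma)$ be the infimum of $\mathbb E\|g-\Sigma\|$ over equivariant estimators that use $m$ observations and take values in $\Theta$.

**Theorem 3** (Spectral norm). *Let Assumption 1 hold, and fix $\Gamma>0$ and $\epsilon\in(0,1)$. For $n\ge n_0(r,L,\Gamma,\epsilon)$ and $p\le\Gamma n$, there is a randomized estimator $\widehat S$ such that*
$$\mathbb E\|\widehat S-\Sigma\|\le\rho^*_{\lfloor(1-\epsilon)n\rfloor}(\Sigma)+\epsilon\qquad\text{for every }\Sigma\in\Theta.$$

*Proof.* See Appendix A.3. □

### 3.2 Factor Model framework

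Assumption 1 is the weak factor model $X=FB'+Z$, where $F$ and $Z$ are independent standard Gaussian matrices. The oracle knows the list of loading vectors, but not which variable carries which. Unknown idiosyncratic variances can be added to that list.

**Proposition 1.** *Let $\Sigma=D+BB'$, with $B$ as in Assumption 1 and $D$ an unknown diagonal matrix with entries in $[1,1+L]$. Let $p\le\Gamma n$, and count only off-diagonal entries in the loss. For large $n$, (1) and (2) hold for a suitable $\mathcal M$, with $H_n$ replaced by $n^{1-1/(r+3)}(\log n)^{4/(r+3)}$ and $C$ depending also on $\Gamma$.*

*Proof.* See Appendix A.2. □

Correlated noise is different, because the correlations can reveal the labels.

**Example.** Let $p=n$. Let $\Omega$ be tridiagonal, with diagonal $(3,2,\dots,2)$ and adjacent entries $1/2$. Take $\Sigma=\Omega+\ell uu'$ with $u\in\{\pm p^{-1/2}\}^p$.

Under the orbit prior, the sample covariance of $\lfloor n/2\rfloor$ observations is entrywise within $1/10$ of the truth, except with exponentially small probability. This identifies the permutation, so $R^*_{\lfloor n/2\rfloor}(\Sigma)\to0$. On the other hand, there are $e^{cp}$ vectors $u$ with pairwise inner products at most $1/2$ in absolute value, and their sample laws have divergences at most $C\ell^2n$. For small fixed $\ell$, Fano's inequality gives every estimator a worst-case risk of at least $c\ell^2$. Thus Theorem 1 does not extend to general sparse $\Omega$.

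## 4 Lower Bounds

Theorem 2 has no analogue at any higher rank.

**Theorem 4** (Additional observations are necessary). *Let Assumption 1 hold with $r\ge2$. There are $c>0$ and dimensions $p=p_n$, with $\log p_n\asymp n^{2/(r+2)}$, such that for all large $n$, all $0\le k\le cn^{r/(r+2)}$ and every estimator $g$,*
$$\sup_{\Sigma\in\Theta}\big[R_n(g,\Sigma)-R^*_{n-k}(\Sigma)\big]\ge c.$$
*If $r\ge3$, there are moreover $\Theta_n\subset\Theta$ and $h_n\ge c$ such that, uniformly on $\Theta_n$, $\|\Sigma-I\|_F^2=h_n+o(1)$ and $R^*_{n-k}(\Sigma)=o(1)$, while $\inf_g\sup_{\Theta_n}R_n(g,\Sigma)\ge h_n-o(1)$.*

*Proof.* See Appendix A.4. □

The proof compares two counts. Hide $d$ active variables among $p$, with loadings of size $d^{-1/2}$. The oracle has about $\binom pd d!$ arrangements to search. The statistician must also find each loading to precision $n^{-1/2}$, which gives about $\binom pd(n/d)^{rd/2}$ possibilities. When $d$ is a small multiple of $n^{r/(r+2)}$, the logarithms of these counts differ by order $d$. Recovery turns on over a window of order $\sqrt n$ observations, so the difference matters once $r\ge2$.

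Theorem 4 shows that (2) is sharp, up to logarithms, when $k$ is near $H_n$. It is also sharp when $k$ is a fixed fraction of $n$, already in dimension $p=n$.

**Theorem 5** (Optimal remainder). *Let Assumption 1 hold with $r\ge1$ and $p=n$. For all large $n$ and every estimator $g$,*
$$\sup_{\Sigma\in\Theta}\big[R_n(g,\Sigma)-R^*_{\lfloor n/2\rfloor}(\Sigma)\big]\ge c\,n^{-2/(r+2)}(\log n)^{-r/(r+2)}.$$

*Proof.* See Appendix A.5. □

## 5 Concluding Remarks

In the Gaussian model with white noise and finitely many bounded spikes, one need not choose a structural assumption on the eigenvectors. With a vanishing fraction of additional data, a single estimator matches every method that ignores the labels, up to a vanishing term.

These results describe a statistical limit. Our estimators sum or search over very large sets, and the hardness results for sparse principal components (Berthet and Rigollet [2013]) suggest that this cannot be avoided in general. We have not treated growing rank or non-Gaussian data. We also do not know whether additional observations are necessary for $r\ge2$ when $p$ is only proportional to $n$.

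## Appendix

### A.1 Useful Lemmas

**Lemma 1.** *Let $\Sigma_1,\Sigma_2$ have spectra in $[1,C]$. The KL divergence and the negative logarithm of the Hellinger affinity between $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ are both of exact order $\|\Sigma_1-\Sigma_2\|_F^2$.*

*Proof.* Let $\mu_i$ be the eigenvalues of $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$. The two quantities are $\frac12\sum(\mu_i-1-\log\mu_i)$ and $\frac12\sum\log\frac{1+\mu_i}{2\sqrt{\mu_i}}$. Since $\mu_i\in[1/C,C]$, both are of order $\sum(\mu_i-1)^2\asymp\|\Sigma_1-\Sigma_2\|_F^2$. □

**Lemma 2.** *Let $P,Q$ be mixtures of laws $\mathcal N(0,\Sigma)$ with $\|\Sigma-I\|_F\le C$. Their covariance matrices satisfy $\|\Sigma_P-\Sigma_Q\|_F^2\le C\,\mathrm{KL}(P\|Q)$.*

*Proof.* For symmetric $A$ with $\|A\|_F=1$, put $f(x)=x'Ax-\mathrm{tr}A$. Under each component, $\mathbb Ef^2\le2\|\Sigma\|^2+\langle A,\Sigma-I\rangle^2\le C$. By Cauchy–Schwarz,
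$$\langle A,\Sigma_P-\Sigma_Q\rangle^2\le\int f^2(\sqrt{dP}+\sqrt{dQ})^2\int(\sqrt{dP}-\sqrt{dQ})^2\le C\,\mathrm{KL}(P\|Q).$$
Take the supremum over $A$. □

**Lemma 3.** *Let vectors $\theta_1,\dots,\theta_\tau$ sum to zero, and let $\pi$ be a uniform permutation. The law $P$ of $(\theta_{\pi(i)}+z_i)_{i\le\tau}$, with independent standard Gaussian $z_i$, satisfies*
$$\mathrm{KL}(P\|\mathcal N(0,I))\le\max_i|\theta_i|^2\sum_i|\theta_i|^2.$$

*Proof.* The divergence is at most $\log(1+\chi^2)=\log\mathbb Ee^W$, where $W=\sum_i\theta_i'\theta_{\pi(i)}$ has mean zero. Let $a_i$ be the average of $\theta_{i+1},\dots,\theta_\tau$. Then
$$\mathbb E[W\mid\pi(1),\dots,\pi(i)]=\sum_{l\le i}(\theta_l-a_i)'\theta_{\pi(l)}.$$
Given the past, the $i$-th martingale increment therefore lies in an interval of length $2|\theta_i-a_i|\max_l|\theta_l|$. Hoeffding's lemma gives
$$\log\mathbb Ee^W\le\tfrac12\max_l|\theta_l|^2\sum_{i<\tau}|\theta_i-a_i|^2.$$
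Helmert's identity $\sum_{i<\tau}\frac{\tau-i}{\tau-i+1}|\theta_i-a_i|^2=\sum_i|\theta_i|^2$ completes the proof. □

**Lemma 4.** *We have $\log|\mathcal M|\le CH_n$. For every $\Sigma\in\Theta$, $\|B^\circ\|_F\le C$ and*
$$\mathrm{KL}(\bar P^n_\Sigma\|\bar P^n_{\Sigma^\circ})\le CH_n,\qquad\|\Sigma-\Sigma^\circ\|_F^2\le C(\eta^2+p/n^2).$$

*Proof.* Since $\|B\|_F^2\le rL$, at most $rLn^2$ rows have norm greater than $1/n$. Call these rows large. The orbit of $B^\circ$ is determined by the multiplicities of the points of $\mathcal G$ and by $y$. As $|y|\le C$, there are at most $Cn^{r/2}$ values of $y$. Hence
$$\log|\mathcal M|\le C\eta^{-r}\log^2n=CH_n.$$
The construction gives $\|B^\circ\|_F\le C$ and $\|B-B^\circ\|_F^2\le rL\eta^2+p/n^2+r/n$, which proves the Frobenius bound.

For the divergence, write the data as $F(\Pi B)'+Z$ and $F(\Pi B^\circ)'+Z$. Revealing $F$ and the positions of the large rows can only increase the divergence. Given this information, the data columns belonging to large rows are independent of the others. They contribute
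$$\tfrac12\sum_{i\text{ large}}\mathbb E|F(b_i-b_i^\circ)|^2\le\tfrac12nrL\eta^2.$$

Under the first model, each remaining column has conditional mean $F\bar b$. Their contribution is therefore the divergence in Lemma 3, with $\theta_i=F(b_i-\bar b)$, plus $\frac12|F(\sqrt\tau\,\bar b-y)|^2$. The first term is at most $4rL\|F\|^4/n^2$. Both terms have bounded expectation. □

The next lemma uses the shuffling argument of Axelrod et al. [2024].

**Lemma 5.** *For $\Sigma\in\Theta$ and $1\le k\le n$, $R^*_{n-k}(\Sigma)\le R^*_n(\Sigma)+Ck/\sqrt n$.*

*Proof.* The risks are bounded, so assume $k\le\sqrt n$. Given $n-k$ observations, insert $k$ independent $\mathcal N(0,I)$ rows at a uniformly random set $J$ of positions.

The density of $\mathcal N(0,I)$ relative to $\mathcal N(0,\Sigma)$ is at most $\beta=(1+L)^{r/2}$. If $J'$ is an independent copy of $J$, the divergence of the augmented sample from a true sample satisfies
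$$1+\chi^2\le\mathbb E\beta^{|J\cap J'|}\le(1+\beta k/n)^k.$$
The last step compares sampling without and with replacement (Hoeffding [1963]). Thus the total variation distance is at most $Ck/\sqrt n$ at every point of the orbit. Apply $S_n^*$, whose loss is bounded, to the augmented sample. □

### A.2 Proof of Theorem 1 and its consequences

*Proof of Theorem 1.* Let $Q^n$ be the law of the data under our prior. Since $Q^n\ge\bar P^n_{\Sigma^\circ}/|\mathcal M|$, Lemma 4 gives $\mathrm{KL}(\bar P^n_\Sigma\|Q^n)\le CH_n$.

Given $m$ observations, the predictive laws of the next one under $\bar P^n_\Sigma$ and $Q^n$ are Gaussian mixtures with covariances $S_m^*$ and $\widetilde S_m$. The chain rule and Lemma 2 yield
$$\sum_{m=0}^{n-1}\mathbb E_{\bar P^n_\Sigma}\|\widetilde S_m-S_m^*\|_F^2\le CH_n.\tag{3}$$
The estimator $\widetilde S_m$ is equivariant, so its risk at $\Sigma$ equals its average risk under the orbit prior. By orthogonality of conditional expectation, the $m$-th term of (3) equals $R_m(\widetilde S_m,\Sigma)-R_m^*(\Sigma)$. This proves (1). Convexity of the loss and monotonicity of $R_m^*$ give (2). □

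*Proof of the corollaries.* Corollary 1.1 follows because $R^*_{n-k}(\Sigma)$ is at most the orbit average of the risk of any estimator.

For Corollary 1.2, equivariance lets us work under the orbit prior, where conditioning on the first $m$ observations replaces $\Sigma$ by $S_m^*$. Since $\langle\widehat P-P,\widetilde S_m\rangle\ge0$,
$$\langle\widehat P-P,S_m^*\rangle\ge-2\sqrt j\,\|\widetilde S_m-S_m^*\|_F.$$
Average over $m$ and use (3) with Jensen's inequality. □

*Proof of Proposition 1.* Take $\eta=(\log^2n/\sqrt n)^{1/(r+3)}$. Round the large rows as before, set the other rows to zero, and round the entries of $D$ upward to a grid of spacing $\eta/\sqrt n$. Then $\|\Sigma-\Sigma^\circ\|_F^2\le C\eta^2$. By Lemma 1 and convexity, the orbit mixtures have divergence at most $Cn\eta^2$.

A pair (loading, variance) takes at most $C\eta^{-r-1}\sqrt n\log n$ rounded values. Hence $\log|\mathcal M|\le C\eta^{-r-1}\sqrt n\log^2n=Cn\eta^2$. The proof of Lemma 2 applies to $A$ with zero diagonal, since then $\langle A,\Sigma-I\rangle=\langle A,BB'\rangle$. The proof of Theorem 1 now applies to the off-diagonal entries. □

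### A.3 Proof of Theorem 3

We use reverse hypercontractivity (Mossel et al. [2013]), applied with a change of reference measure as in Liu et al. [2020]. We need the following form. Let $Y$ have independent coordinates. Form $\widetilde Y$ by redrawing each coordinate from its own law, independently with probability $\delta\in(0,1)$. Then, for every measurable $\mathcal A$,
$$\mathbb E\log\mathbb P(\widetilde Y\in\mathcal A\mid Y)\ge\delta^{-1}\log\mathbb P(Y\in\mathcal A).\tag{4}$$

Let $m=\lfloor(1-\epsilon)n\rfloor$ and $\rho=\rho_m^*(\Sigma)\le L$. Fix $\zeta\in(0,1)$. In this proof constants may depend on $\Gamma,\epsilon,\zeta$, and all limits are uniform in $\Sigma$ and $p\le\Gamma n$.

*Step 1: a small family of estimators.* Group the members of $\Theta$ by the element of $\mathcal M$ to which they round. In each group choose a member $\Sigma_1$ and an equivariant $\Theta$-valued estimator $g$ whose spectral risk at $\Sigma_1$ is within $\zeta$ of the infimum of $\rho_m^*$ over the group. This gives $e^{o(n)}$ estimators.

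Consider the pair chosen for the group of $\Sigma$. By Lemma 4, after relabeling $\Sigma_1$ we have $\|\Sigma_1-\Sigma\|_F=o(1)$. Relabeling does not change the risk of $g$. By Markov's inequality,
$$\mathcal A=\{Y\in\mathbb R^{m\times p}:\|g(Y)-\Sigma_1\|\le\rho+2\zeta\}$$
has probability at least $\zeta/(L+2)$ under $\Sigma_1$.

The two sample laws have divergence $o(n)$. The inequality $P(\mathcal A)\log(1/Q(\mathcal A))\le\mathrm{KL}(P\|Q)+\log2$ therefore gives $\mathbb P_\Sigma(\mathcal A)\ge e^{-\delta^2n}$, for a deterministic sequence $\delta=\delta_n\to0$.

*Step 2: a list containing a good estimate.* Replace each of the first $m$ observations, independently with probability $\delta$, by a draw from $\mathcal N(0,I)$. Let $T_I$ be the conditional probability, given the data, that the result lies in $\mathcal A$. Define $T_\Sigma$ in the same way with draws from $\mathcal N(0,\Sigma)$. By (4), $\mathbb E\log T_\Sigma\ge-\delta n$.

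Let $w$ be the density of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,I)$, and let $b=1+1/(2L)$. A Gaussian integral gives $\mathbb E_Iw^b\le2^{r/2}$. By Hölder's inequality,
$$T_\Sigma\le T_I^{1/(1+2L)}(1+2^{r/2}\delta)^{m/b}.$$
Thus $\mathbb E[-\log T_I]\le C\delta n$, and $T_I\ge e^{-\sqrt\delta n}$ with probability tending to one.

Generate $\lceil ne^{\sqrt\delta n}\rceil$ independent perturbed samples, and apply every estimator from Step 1 to each. The resulting list has $e^{o(n)}$ members, all in $\Theta$. With probability tending to one, some member is within $\rho+3\zeta$ of $\Sigma$ in spectral norm.

*Step 3: selection.* Fix an even $q$ with $(2r)^{1/q}\le1+\zeta$. Write $M=\Sigma-I$ and denote a list member by $I+N$. Since $M-N$ has rank at most $2r$,
$$\|M-N\|\le\big(\mathrm{tr}(M-N)^q\big)^{1/q}\le(1+\zeta)\|M-N\|.\tag{5}$$
From the unused observations form $q$ disjoint blocks of size $\lfloor\epsilon n/q\rfloor$, with sample covariances $I+W_1,\dots,I+W_q$. Output a list member minimizing
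$$D(N)=\mathrm{tr}\prod_{l=1}^q(W_l-N)-\mathrm{tr}\prod_{l=1}^qW_l.$$
Estimating spectral moments by products of independent observations is in the spirit of Kong and Valiant [2017]. The subtraction ensures that every term in the expansion of $D(N)$ contains the low-rank factor $N$.

In each term, replace the $W_l$ by $M$ one at a time. This expresses $D(N)-\mathrm{tr}(M-N)^q+\mathrm{tr}M^q$ as a sum of at most $q2^q$ terms $\mathrm{tr}[U(W_l-M)]$, where $U$ has rank at most $r$ and is independent of block $l$.

Since $p\le\Gamma n$, with probability tending to one all $\|W_l\|\le C$, and then all $\|U\|_F\le C$. For fixed $u>0$, the Hanson–Wright inequality, applied conditionally on $U$, gives
$$\mathbb P\big(|\mathrm{tr}[U(W_l-M)]|>u,\ \|U\|_F\le C\big)\le2e^{-c(u)n}.$$
By a union bound over the list, the output minimizes $\mathrm{tr}(M-N)^q$ up to $o_{\mathbb P}(1)$. By (5), its loss is at most $(1+\zeta)(\rho+3\zeta)+o_{\mathbb P}(1)$. The loss never exceeds $L$, so we may take expectations and choose $\zeta$ small. □

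### A.4 Proof of Theorem 4

Put $d=\lfloor c_0n^{r/(r+2)}\rfloor$, $m=n-d$ and $\epsilon=1/\log n$. The constant $c_0\in(0,1)$ is chosen last, and the constants in Steps 1–4 do not depend on it. Note that
$$d\log d+\sqrt{nd}=o(n\epsilon^2).\tag{6}$$

*Step 1: the family.* Let $w_1,\dots,w_d$ be independent and uniform on $[-1,1]^r$. For a small constant $\sigma\le1/(2\sqrt r)$, set
$$a_i=\sqrt{\frac L{4d}}\,(e_1+\sigma w_i),\qquad G=\sum_ia_ia_i',\qquad K(G)=\tfrac12[\mathrm{tr}\,G-\log\det(I+G)].$$
Then $|a_i|^2\le L/d$ and $G_{11}\ge L/16$. If $B'B=G$, then $K(G)$ is the divergence of $\mathcal N(0,I+BB')$ from $\mathcal N(0,I)$.

Let $G_J$ be the Gram matrix of a subset $J$ of $td$ of these vectors. We claim that, for small enough $\sigma$,
$$K(G_J)\le tK(G)-ct(1-t).\tag{7}$$
The cases $t=0,1$ are trivial. Otherwise $G_J/t$ and $(G-G_J)/(1-t)$ are both within $C\sigma$ of $Le_1e_1'/4$, so $\|G_J-tG\|_F\le C\sigma t(1-t)$. The function $K$ is Lipschitz on positive semidefinite matrices. Also, $t\mapsto K(tG)$ vanishes at zero, and its second derivative on $[0,1]$ has a positive lower bound independent of $\sigma$. These facts prove (7). Fix such a $\sigma$.

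By the law of large numbers, $G\succeq2\gamma I$ with probability tending to one, where $\gamma=L\sigma^2/48$. By pigeonholing, there is a set $\mathcal C$ of such Gram matrices with diameter at most $1/n$ and $\mathbb P(G\in\mathcal C)\ge n^{-C}$. Let $K_0$ and $h$ be the values of $K(G)$ and $\|G\|_F^2$ at one point of $\mathcal C$. Both are of order one, and both functions vary by $O(1/n)$ on $\mathcal C$. Set
$$p=\lfloor\exp(mK_0/d-2)\rfloor.$$
For $N\in\{m,n\}$, $G\in\mathcal C$ and large $n$,
$$0\le NK(G)-d\log p\le Cd.\tag{8}$$

Define a prior $\nu$ by conditioning on $G\in\mathcal C$ and placing $a_1,\dots,a_d$ in uniformly random distinct rows of an otherwise zero $p\times r$ matrix $B$. Let $\Theta_n$ consist of the resulting matrices $I+BB'$.

*Step 2: likelihood bounds.* Fix the true $B$, with row support $T$, and a sample size $N\in\{m,n\}$. Write $\Sigma_V=I+VV'$, and let $\Lambda(V)$ be the likelihood ratio of $\mathcal N(0,\Sigma_V)$ to $\mathcal N(0,I)$ on the sample. Let $V_J$ be $V$ with its rows outside $J$ set to zero. The data columns outside $T$ are independent white noise. Writing $X_T$ for the columns in $T$, we thus have
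$$\mathbb E[\Lambda(V)\mid X_T]=\Lambda(V_T).\tag{9}$$

Let $E$ be the sample covariance minus $\Sigma_B$, with entries outside $T\times T$ set to zero. With probability tending to one, $\|E\|\le C\sqrt{d/n}$. We work on this event, which depends only on $X_T$.

Let $V$ be supported on $J\subset T$, where $|J|=j=td$, with squared row norms at most $L/d$. Then
$$\log\Lambda(V)=NK(G_J)-N\,\mathrm{KL}\big(\mathcal N(0,\Sigma_{B_J})\|\mathcal N(0,\Sigma_V)\big)+\tfrac N2\langle I-\Sigma_V^{-1},E\rangle.$$
Put $\Delta=VV'-B_JB_J'$ and $\xi_N=\log\Lambda(B)$. This identity and Lemma 1 give
$$\log\Lambda(V)\le NK(G_J)-cn\|\Delta\|_F^2+Ct\sqrt{nd},\tag{10}$$
$$\log\Lambda(V)\le\log\Lambda(B_J)-cn\|\Delta\|_F^2+Cd,\tag{11}$$
$$\log\Lambda(B_J)\le\xi_N-N[K(G)-K(G_J)]+C\sqrt{nd(1-t)}.\tag{12}$$
For (10), the nuclear norm of $I-\Sigma_V^{-1}$ is at most $\|V\|_F^2\le Lt$. For (11), the matrix $\Sigma_{B_J}^{-1}-\Sigma_V^{-1}$ has rank at most $2r$ and Frobenius norm at most $\|\Delta\|_F$. The noise term is thus at most $C\sqrt{nd}\,\|\Delta\|_F$, which the arithmetic–geometric mean inequality absorbs. For (12), use the same rank bound with $\|BB'-B_JB_J'\|_F\le C\sqrt{1-t}$.

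If $g_1,\dots,g_r$ are the eigenvalues of $G$, then $\xi_N$ has the law of $\frac12\sum_l[g_l\chi^2_{N,l}-N\log(1+g_l)]$, with independent chi-squares. Put $z=d/\sqrt{nh/2}$. By the Berry–Esseen theorem, uniformly on $\Theta_n$,
$$\mathbb P(\xi_m\ge mK_0-d)=\Phi(z)+o(1),\qquad\mathbb P(\xi_n\le nK_0+d)=\Phi(z)+o(1).\tag{13}$$

Finally, under $\nu$ or the orbit prior of a member of $\Theta_n$, let $V$ be a posterior draw. The Bayes risk equals
$$h-\mathbb E\langle BB',VV'\rangle+o(1),\qquad\text{where }0\le\langle BB',VV'\rangle\le h+o(1).\tag{14}$$

*Step 3: the oracle with $m$ observations.* Its posterior weights each placement $V$ of $a_1,\dots,a_d$ in proportion to $\Lambda(V)$. Let $J$ be the intersection of the row support of $V$ with $T$, and define $j,t,\Delta$ from $V_J$. Call $V$ *close* if $t\ge1-\epsilon$ and $\|\Delta\|_F\le\epsilon$. A close placement satisfies $\|VV'-BB'\|_F=o(1)$.

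For every other placement, (7), (8) and (10) give
$$\log\Lambda(V_J)\le j\log p+t\big(C\sqrt{nd}-cn\epsilon^2\big).$$
There are at most $d^{2j}p^{d-j}$ placements with overlap $j$. By (6) and (9), the total weight of the placements that are not close has conditional expectation at most $(d+1)p^d$. By Markov's inequality, it is at most $e^{d/2}p^d$ outside an event of probability $o(1)$.

On the first event in (13), the true placement has weight at least $e^dp^d$. The posterior then concentrates on close placements. By (14),
$$\sup_{\Sigma\in\Theta_n}R_m^*(\Sigma)\le h\,[1-\Phi(z)]+o(1).\tag{15}$$

*Step 4: an arbitrary estimator with $n$ observations.* Let $Z=\int\Lambda(V)\,d\nu(V)$, and let $Z_1$ be the part of this integral with $t\ge\epsilon$. Since $Z$ is the marginal density of the data relative to white noise, $\mathbb P(Z\le e^{-d})\le e^{-d}$.

We bound $\mathbb E[Z_1\mid B,X_T]$ on the second event in (13), using (9). Removing the conditioning on $\mathcal C$ from the integration over $V$ costs a factor of at most $n^C$. The rows then become independent, and a given intersection $J$ has probability at most $(d/p)^j$. There are at most $2^d$ sets $J$. Put $\epsilon_0=\gamma/L<1/2$.

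If $\epsilon\le t\le1-\epsilon_0$, then (7), (8) and (10) give
$$(d/p)^j\Lambda(V_J)\le\exp\big(d\log d+C\sqrt{nd}-cn\epsilon\big).$$
By (6), these sets contribute at most $e^{-4d}$ in total.

If $t>1-\epsilon_0$, every $V$ drawn from $\nu$ satisfies $V_J'V_J\succeq\gamma I$, and we keep this restriction in the integral. Let $P$ project onto an $r$-dimensional subspace of $\mathbb R^J$ containing the columns of $B_J$. Then
$$\|\Delta\|_F^2\ge\|(I-P)V_JV_J'\|_F^2\ge\gamma\|(I-P)V_J\|_F^2.$$
The unconditioned density of $V_J$ is at most $(Cd)^{rj/2}$. The component $PV_J$ ranges over a bounded set of dimension $r^2$. Integrating (11) over the other $r(j-r)$ dimensions is a Gaussian integral. For large $n$, it bounds the restricted average of $\Lambda(V_J)$ by
$$\Lambda(B_J)\,e^{Cd}(d/n)^{rj/2}.$$

By (7) and (8), $n[K(G)-K(G_J)]\ge(d-j)\log p+cn(1-t)$. Substitute this in (12) and absorb the square root as before. This gives
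$$\Lambda(B_J)\le e^{\xi_n+Cd}p^{-(d-j)}\le e^{Cd}p^j.$$
The contribution of $J$ is therefore at most
$$e^{Cd}\big(d^{1+r/2}n^{-r/2}\big)^j\le e^{Cd}c_0^{\,d},$$
because $j\ge d/2$ and $r\ge2$. Choose $c_0$ so small that these sets also contribute at most $e^{-4d}$ in total.

By Markov's inequality, $Z_1/Z\le e^{-d}$ on the second event in (13), apart from an event of probability $o(1)$. When $t<\epsilon$, we have $\langle BB',VV'\rangle=\|B'V\|_F^2\le L^2\epsilon^2$. Hence (14) gives, for every estimator $g$,
$$\int R_n(g,\Sigma)\,d\nu\ge h\,\Phi(z)-o(1).\tag{16}$$

Subtracting (15) from (16) leaves $h[2\Phi(z)-1]-o(1)$. The number $z$ is bounded away from zero for $r=2$ and tends to infinity for $r\ge3$. Since $R^*_{n-k}\le R_m^*$ for $k\le d$, both assertions follow. □

### A.5 Proof of Theorem 5

Let $\delta=C_1\sqrt{\log n/n}$, $q=\lfloor c_1\delta^{-2/(r+2)}\rfloor$ and $d=q^r$. Enumerate $\{1,\dots,q\}^r$ as $z_1,\dots,z_d$. For $\omega\in\{0,1\}^d$, let $B_\omega$ consist of

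- $r$ anchor rows $\alpha_le_l$, where $\alpha_l^2=Ll/(2r^2)$;
- $d$ rows $\delta z_i+n^{-1/2}\omega_ie_1$;
- $n-d-r$ zero rows.

Then $\|B_\omega\|_F^2\le L/2+4rq^{r+2}\delta^2\le L$ for small $c_1$.

Let $V$ be a rearrangement of the rows of $B_\omega$ that differs from it in exactly $j\ge1$ rows, so that $j\le2(d+r)$. We claim that $\|VV'-B_\omega B_\omega'\|_F^2\ge cj\delta^2$, with $c$ independent of $C_1$. If an anchor has moved, a diagonal entry changes by at least a constant, whereas $j\delta^2\to0$. Otherwise each changed row moves by at least $\delta/2$, and its inner products with the anchors give the claim.

There are at most $n^j$ such rearrangements. By Lemma 1, maximum likelihood over the orbit, using $\lfloor n/2\rfloor$ observations, errs with probability at most $\sum_{j\ge1}n^je^{-cnj\delta^2}$. For large $C_1$, this gives $R^*_{\lfloor n/2\rfloor}\le Cn^{-2}$ throughout the family.

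Flipping $\omega_i$ changes the covariance between variable $i$ and the first anchor by $\alpha_1/\sqrt n$. By Lemma 1, the two laws of $n$ observations have divergence at most $C$. Assouad's lemma gives every estimator a worst-case risk of at least $cd/n$. Since $d\asymp(n/\log n)^{r/(r+2)}$, the theorem follows. □
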